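\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The gap between $L^{1}$ and $L^{2}$ norms via H\"older's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the Ivanisvili--Stone inequality
\[
\|X\|_1 \leq 1 - C(p,q)\,
\frac{\big(\|X\|_p^p - 1\big)^{\frac{q-2}{q-p}}}{\big(\|X\|_q^q - 1\big)^{\frac{p-2}{q-p}}},
\]
where $2<p<q<\infty$, $\|X\|_2=1$ and $\|X\|_p<\infty$. The proof is one application of H\"older's inequality with the weight $(|X|-1)^2$, and it yields the best constant as an infimum over a single variable. We also show that this constant is at least $\frac{1}{p(p-1)}$ for every $q>p$.
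\end{abstract}

\maketitle

\section{Introduction}

\subsection{The gap between the first two moments}

Let $X$ be a real or complex random variable, and write $\|X\|_r=(\E|X|^r)^{1/r}$. If $\|X\|_2=1$, then the gap $1-\|X\|_1$ is nonnegative, and it vanishes exactly when $|X|=1$ almost surely. Ivanisvili and Stone \cite{IS} bounded this gap from below in terms of two higher moments, and applied the bound to exponential sums and to biased Rademacher sums. The purpose of this note is to prove their theorem, with its best constant, in a few lines.

For $r>2$ and $x\geq0$ put
\[
\varphi_r(x)=x^r-1-\frac r2\,(x^2-1),
\qquad
h_r(x)=
\begin{cases}
\dfrac{2\varphi_r(x)}{(x-1)^2}, & x\neq1,\\[8pt]
r(r-2), & x=1.
\end{cases}
\]
Given $2<p<q<\infty$, let $\theta=\frac{q-2}{q-p}>1$, so that $\theta-1=\frac{p-2}{q-p}$, and define
\begin{equation}\label{const}
R(x)=\frac{h_q(x)^{\theta-1}}{h_p(x)^{\theta}},
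\qquad
C(p,q)=\inf_{x\geq0}R(x).
\end{equation}
The following is the main theorem of \cite{IS}, with the constant written in this form.

\begin{theorem}\label{main}
Let $2<p<q<\infty$. Then $C(p,q)>0$, and every random variable $X$ with $\|X\|_2=1$ and $\|X\|_p<\infty$ satisfies
\begin{equation}\label{gap}
\|X\|_1 \leq 1 - C(p,q)\,
\frac{\big(\|X\|_p^p - 1\big)^{\frac{q-2}{q-p}}}{\big(\|X\|_q^q - 1\big)^{\frac{p-2}{q-p}}}.
\end{equation}
The quotient is read as $0$ if $\|X\|_q=\infty$ or if $|X|=1$ almost surely.
\end{theorem}

The whole proof is in Section~\ref{proofmain}. The next result, which that proof does not use, shows that nothing is lost in the constant.

\begin{theorem}\label{best}
Let $2<p<q<\infty$. The constant $C(p,q)$ in \eqref{gap} cannot be increased, even if $X$ is required to take only two values. Moreover,
\begin{equation}\label{bounds}
\frac1{p(p-1)}\leq C(p,q)\leq\frac12.
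\end{equation}
\end{theorem}

\begin{rem}
In \cite{IS} the best constant is expressed as an infimum over two variables, and it is shown that $C(4,6)=1/3$. Both facts are recovered below. The explicit estimate given there is
\[
C(p,q)\geq \min\{1,q-2\}^{\theta-1}\,p^{-2\theta}.
\]
Its right-hand side is less than $p^{-2}$ and tends to $0$ as $q\downarrow p$, so \eqref{bounds} improves it for all $q>p>2$. No lower bound independent of $q$ can exceed $\frac1{p(p-2)}$, since this is the limit of $R(1)$ as $q\to\infty$.
\end{rem}

\begin{rem}
The argument in \cite{IS} is the only earlier proof of Theorem~\ref{main} known to us. It reduces the problem to two-valued random variables by citing a theorem on curves with totally positive torsion. It then bounds a function of two variables from above and below, using Descartes' rule of signs and treating $p\leq3$ and $p>3$ separately. None of these steps is needed here. For $(p,q)=(4,6)$, an earlier inequality of van Handel, reported in \cite{IS}, reads
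$1-\|X\|_1^2\geq(\|X\|_4^4-1)^2/(32\|X\|_6^6)$.
\end{rem}

\begin{rem}
The ingredients of our proof are familiar in other settings. Regard $|X|^2$ as a probability density. Then $1-\|X\|_1$ is a squared Hellinger distance and $\|X\|_r^r-1$ is a multiple of a power divergence, and the identities \eqref{ident} below are standard. Sason and Verd\'u \cite[Theorem~1]{SV} find the best linear comparison of two divergences by comparing their integrands pointwise. Our proof of sharpness uses their two-point construction. Liao and Berg \cite{LB} bound the gap in Jensen's inequality by dividing a Taylor remainder by a square, as we do in defining $h_r$. Gao, Sitharam and Roitberg \cite[Theorems~6 and~7]{GSR} combine a pointwise bound, obtained by compactness, with H\"older's inequality to estimate that gap from below by centered moments.

A related result of Simi\'c \cite{S} says that $(\|X\|_r^r-1)/(r(r-2))$ is log-convex in $r$ when $\|X\|_2=1$. Applied at the points $1,p,q$, it gives an inequality like \eqref{gap}, but with the exponents $\frac{q-1}{q-p}$ and $\frac{p-1}{q-p}$. The resulting lower bound on the gap can be smaller by an arbitrarily large factor.
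\end{rem}

\subsection{An application to the endpoint $q=p$}

The applications in \cite{IS} use the main theorem only through its statement and the value $C(4,6)=1/3$, so we do not repeat them. Since the lower bound in \eqref{bounds} does not depend on $q$, one can also let $q$ decrease to $p$.

\begin{corollary}\label{endpoint}
Let $p>2$. Suppose that $\|X\|_2=1$, that $|X|$ is not almost surely constant, and that $\|X\|_s<\infty$ for some $s>p$. Then
\[
\|X\|_1\leq 1-\frac{\|X\|_p^p-1}{p(p-1)}\,
\exp\left(-(p-2)\,\frac{\E\big[|X|^p\log|X|\big]}{\|X\|_p^p-1}\right),
\]
where $x^p\log x$ is read as $0$ at $x=0$.
\end{corollary}

\section{Proofs}

\subsection{Proof of Theorem~\ref{main}}\label{proofmain}

Let $r>2$. Strict convexity of $u\mapsto u^{r/2}$ gives $\varphi_r(x)>0$ for $x\neq1$. Also $\varphi_r(1)=\varphi_r'(1)=0$ and $\varphi_r''(1)=r(r-2)$. Hence $h_r$ is positive and continuous on $[0,\infty)$, and so is $R$. Since $h_r(x)\sim2x^{r-2}$ as $x\to\infty$, and
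\begin{equation}\label{balance}
(q-2)(\theta-1)=(p-2)\theta,
\end{equation}
we have $R(x)\to1/2$ as $x\to\infty$. Therefore $C:=C(p,q)>0$.

We may assume that $X\geq0$, that $\|X\|_q<\infty$, and that $X$ is not almost surely $1$. Put $W=\frac12(X-1)^2$. Because $\E X^2=1$,
\begin{equation}\label{ident}
\E W=1-\|X\|_1,
\qquad
\E\big[Wh_r(X)\big]=\E\varphi_r(X)=\|X\|_r^r-1\quad(r=p,q),
\end{equation}
and these three numbers are positive. By \eqref{const} and H\"older's inequality,
\[
C^{\frac1\theta}\,\E\big[Wh_p(X)\big]
\leq \E\big[Wh_q(X)^{1-\frac1\theta}\big]
\leq (\E W)^{\frac1\theta}\,\big(\E\big[Wh_q(X)\big]\big)^{1-\frac1\theta}.
\]
Raising this to the power $\theta$ and substituting \eqref{ident} gives \eqref{gap}. \qed

\subsection{Proof of Theorem~\ref{best}}

By continuity, the infimum in \eqref{const} may be taken over $x>0$ with $x\neq1$. Fix such an $x$.

\smallskip
\emph{Sharpness.} For small $\varepsilon>0$, let $X$ equal $x$ with probability $\varepsilon$, and let it equal
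\[
y=\sqrt{\frac{1-\varepsilon x^2}{1-\varepsilon}}=1+O(\varepsilon)
\]
otherwise. Then $\|X\|_2=1$, and the value $y$ contributes $O(\varepsilon^2)$ to each expectation in \eqref{ident}. Thus, with $w=\frac12(x-1)^2$,
\[
1-\|X\|_1=\varepsilon w+O(\varepsilon^2),
\qquad
\|X\|_r^r-1=\varepsilon w\,h_r(x)+O(\varepsilon^2)\quad(r=p,q).
\]
Consequently
\begin{equation}\label{ratio}
\frac{(1-\|X\|_1)\,(\|X\|_q^q-1)^{\theta-1}}{(\|X\|_p^p-1)^{\theta}}
\longrightarrow R(x)\qquad\text{as }\varepsilon\to0.
\end{equation}
So a constant for which \eqref{gap} holds for all two-valued $X$ is at most $\inf R=C(p,q)$.

\smallskip
\emph{The bounds \eqref{bounds}.} The upper bound holds because $R$ tends to $1/2$ at infinity. For the lower bound, put $M=\max\{1,x\}$ and $H_r=M^{2-r}h_r(x)$. By Taylor's formula, for some $t$ between $1$ and $x$,
\[
h_p(x)=\varphi_p''(t)=p(p-1)t^{p-2}-p.
\]
Hence $H_p\leq p(p-1)$. Next, $H_r$ is nondecreasing in $r>2$, because
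\[
M^{r}\frac{\partial}{\partial r}\frac{\varphi_r(x)}{M^{r}}
=x^r\log x-\varphi_r(x)\log M-\frac{x^2-1}2
\geq x^2\log x-\frac{x^2-1}2\geq0.
\]
For $x<1$ the first inequality holds since $M=1$, $x^r\leq x^2$ and $\log x<0$. For $x>1$ it holds since $M=x$ and $x^r-\varphi_r(x)=1+\frac r2(x^2-1)\geq x^2$. The second inequality is $u\log u\geq u-1$ with $u=x^2$. Now \eqref{balance} gives
\[
R(x)=\frac{H_q^{\theta-1}}{H_p^{\theta}}\geq\frac1{H_p}\geq\frac1{p(p-1)},
\]
as required. \qed

\begin{rem}
To recover the two-variable formula of \cite{IS}, let $X$ take the values $a$ and $1/c$, where $a,c\in(0,1)$. The condition $\|X\|_2=1$ means that $\mathbb{P}\{X=a\}=\frac{1-c^2}{1-a^2c^2}$, and then
\[
1-\|X\|_1=\frac{(1-a)(1-c)}{1+ac},
\qquad
\|X\|_r^r-1=\frac{c^{2-r}N_r}{1-a^2c^2},
\]
where $N_r=c^{r-2}(a^r-1)+c^r(a^2-a^r)+1-a^2$. The random variables used in \eqref{ratio} are of this form, since $x$ and $y$ are positive and lie on opposite sides of $1$. Hence \eqref{gap}, \eqref{balance} and \eqref{ratio} give
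\[
C(p,q)=\inf_{a,c\in(0,1)}(1-a)(1-c)(1-ac)\,\frac{N_q^{\theta-1}}{N_p^{\theta}}.
\]
\end{rem}

\subsection{Proof that $C(4,6)=1/3$}

Here $\theta=2$, $h_4(x)=2(x+1)^2$ and $h_6(x)=2(x+1)^2(x^2+2)$. Thus
\[
R(x)=\frac{x^2+2}{2(x+1)^2}=\frac13+\frac{(x-2)^2}{6(x+1)^2},
\]
which has its minimum $1/3$ at $x=2$. \qed

\subsection{Proof of Corollary~\ref{endpoint}}

Put $m(r)=\|X\|_r^r-1=\E\varphi_r(|X|)$ for $2<r<s$. This function is positive. By dominated convergence it is differentiable, with $m'(r)=\E[|X|^r\log|X|]$. For $p<q<s$, the estimates \eqref{gap} and \eqref{bounds} give
\[
1-\|X\|_1\geq\frac{m(p)}{p(p-1)}\,
\exp\left(-(p-2)\,\frac{\log m(q)-\log m(p)}{q-p}\right).
\]
Let $q\downarrow p$. \qed

\end{document}
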